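\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\bS}{\mathbf S}
\newcommand{\bG}{\mathbf G}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bU}{\mathbf U}
\newcommand{\bhS}{\hat{\mathbf S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A Short Proof of the Common Reconstruction Trade-off for the Gaussian Channel with State and Known Fading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter that knows the additive Gaussian state of a fading Gaussian channel sends a message, and the two terminals must agree on an estimate of the state. We give a short, self-contained proof of Ramachandran's formula for the rate--distortion region. The fading is ergodic, its gain sequence is known at both ends, and the parameters of the formula may depend on the gain. The converse rests on one projection onto a plane, which reads the parameters off the error of linear estimation and avoids an incorrect variance formula in the original argument. Achievability uses a single random code for all gains. We also show that causal knowledge of the gains suffices in the limit of long fading blocks, and that the formula with constant parameters is an inner bound that can be strict.
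\end{abstract}

\section{Introduction}
An encoder that knows the state of a channel in advance can code against it. Gel'fand and Pinsker~\cite{gp} found the resulting capacity for discrete channels, and Costa~\cite{costa} showed that additive Gaussian interference then costs no rate.

Sutivong, Chiang, Cover and Kim~\cite{scck} asked the receiver to estimate the interference as well. Steinberg~\cite{steinberg} required that the transmitter be able to reproduce this estimate, and solved the discrete memoryless problem under this \emph{common reconstruction} (CR) constraint. A Gaussian broadcast version is studied in~\cite{bc}.

Ramachandran brought fading into the problem, first without CR~\cite{r22} and then with it~\cite{r26}. We reprove the characterization in~\cite[Theorem~1]{r26}, in the form made precise in Section~\ref{sec:model}. The converse of~\cite{r26} puts a $3\times3$ covariance matrix in normal form, optimizes a linear estimator, and matches the result with the inner bound. The match holds for singular matrices but fails in general, so that route needs a further optimization over all matrices. Our contribution is Lemma~\ref{lem:plane}, which replaces all of these steps. It takes the parameters from the error left after estimating the state from the reconstruction \emph{and the channel output}. The calculation then takes place in two dimensions, and the triangle inequality finishes it.

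The other ingredients are known. The Gaussian test channel and the idea of quantizing the reconstructions come from~\cite{r26}, and the information inequality follows~\cite{scck,r26}. For achievability, \cite{r26} appeals at each gain to a Gaussian adaptation of the coding theorem in~\cite{steinberg}. We instead analyze one Gel'fand--Pinsker code directly, by likelihood-ratio thresholds and Wyner's piggyback idea, as in Tan~\cite{tan}. Neither the alphabets nor the gains have to be discretized for this code.

\emph{Notations:} Boldface letters are vectors of length $n$, with Euclidean norm $\|\cdot\|$. For scalar random variables, $\ip{V}{W}=\E[VW]$ and $\|V\|_2^2=\E[V^2]$. Logarithms are binary.

\section{Channel Model and Key Results}\label{sec:model}
The channel is
\begin{equation}
Y_i=G_iX_i+S_i+Z_i,\qquad 1\le i\le n,
\end{equation}
with $S_i$ i.i.d.\ $\mathcal N(0,Q)$, $Z_i$ i.i.d.\ $\mathcal N(0,\sigma^2)$ and $Q,\sigma^2>0$. The real gain is constant on blocks of $\ell\ge1$ symbols, and the block gains form a stationary ergodic sequence with the marginal law of $G$. The message $M$ is uniform on $\lceil2^{nR}\rceil$ values, and $M,\bG,\bS,\bZ$ are independent. To exclude trivial cases, we assume that the power budget $P$ is positive, that $\Pr(G\ne0)>0$, and that $\E\log(1+G^2)<\infty$.\footnote{If this moment is infinite, the region is the whole quadrant: use the code of Section~\ref{sec:ach} with $p=P$, $(\rho_1,\rho_2)=(1,0)$, any constant $d\in(0,Q]$, and an arbitrarily large number in place of $B$.}

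\begin{defn}
In an $(n,R,D,\epsilon)$ scheme, the transmitter maps $(M,\bS,\bG)$ to $(\bX,\bhS_{\rm enc})$ and the receiver maps $(\bY,\bG)$ to $(\hat M,\bhS_{\rm dec})$, so that
\[
\E\|\bX\|^2\le nP,\quad \E\|\bS-\bhS_{\rm dec}\|^2\le n(D+\epsilon),\quad
\Pr(\hat M\ne M)\le\epsilon,\quad \Pr(\bhS_{\rm dec}\ne\bhS_{\rm enc})\le\epsilon .
\]
A pair $(R,D)\in\mathbb R_+^2$ is achievable if such schemes exist for every $\epsilon>0$ and all large $n$. The closure of the set of achievable pairs is $\mathcal C(P)$.
\end{defn}

Time sharing shows that $\mathcal C(P)$ is convex. Our codes will meet the power constraint for each message separately.

A \emph{policy} consists of measurable functions $p,\rho_1,\rho_2,d$ of the gain, with $p\ge0$, $\rho_1^2+\rho_2^2\le1$ and $0\le d\le Q$. Its rate at gain $g$ is
\begin{equation}\label{eq:r}
r(g)=\frac12\log\left(\frac dQ\cdot
\frac{g^2p+Q+\sigma^2+2g\rho_1\sqrt{p(Q-d)}+2g\rho_2\sqrt{pd}}
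{(1-\rho_1^2)g^2p+d+\sigma^2+2g\rho_2\sqrt{pd}}\right).
\end{equation}
On the circle $\rho_1^2+\rho_2^2=1$ this becomes
\begin{equation}\label{eq:uv}
r(g)=\frac12\log\left(\frac dQ\cdot\frac{\sigma^2+u^2+v^2}{\sigma^2+v^2}\right),\qquad
u=\sqrt{Q-d}+g\rho_1\sqrt p,\quad v=\sqrt d+g\rho_2\sqrt p .
\end{equation}
Since $1+g^2p\le(1+g^2)(1+p)$, the mean $\E r(G)$ lies in $[-\infty,\infty)$ whenever $\E p(G)<\infty$.

\begin{theorem}\label{thm:main}
$\mathcal C(P)$ is the closure of the set of $(R,D)\in\mathbb R_+^2$ for which some policy satisfies
\begin{equation}\label{eq:region}
R\le\E r(G),\qquad D\ge\E d(G),\qquad \E p(G)\le P .
\end{equation}
Being convex, it is also the closed convex hull of this set.
\end{theorem}
\begin{proof}
Sections~\ref{sec:ach} and~\ref{sec:conv} give the two inclusions.
\end{proof}

Two points of formulation need comment. First, the statement in~\cite{r26} shows a dependence on the gain only for the power, although both proofs there work conditionally on the gain. If $\rho_1,\rho_2,d$ are read as constants, that statement is false, as the examples in Section~\ref{sec:conv} show. Likewise, nonnegativity must be asked of $\E r(G)$ and not of each $r(g)$.

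Second, the converse in~\cite{r26} lets the transmitter's reconstruction depend on all of $\bG$, as we do, while the definition there gives the transmitter only $G_i$ at time $i$. Our outer bound covers every such restricted transmitter. The following supplement, which Theorem~\ref{thm:main} does not use, gives inner bounds for them.

\begin{proposition}\label{prop:causal}
Let $(R,D)\in\mathbb R_+^2$ and a policy satisfy~\eqref{eq:region}.
\begin{enumerate}
\item[(a)] If $d$ is constant, then $(R,D)$ is a limit of pairs achievable by transmitters that use only $(M,\bS,G_i)$ at time $i$.
\item[(b)] For any $d$, any $\epsilon>0$ and all large $\ell$, there is an $(n,(R-\epsilon)^+,D,\epsilon)$ scheme whose transmitter uses only $(M,\bS,G_1,\dots,G_i)$ at time $i$.
\end{enumerate}
\end{proposition}

Thus the constant-parameter region is an inner bound under the narrowest definition, and causal transmitters approach the whole region on long fading blocks. We do not claim the whole region for transmitters that see only the current gain.

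\section{Achievability Proof of Theorem~\ref{thm:main}}\label{sec:ach}
Fix $(R,D)\in\mathbb R_+^2$, a policy satisfying~\eqref{eq:region}, and $\delta>0$. Replace $p$ by $p+\delta$, keep $d$ and $\rho_2\sqrt p$ unchanged, and choose $\rho_1$ so that $\rho_1^2+\rho_2^2=1$ and $g\rho_1\ge0$. In the second fraction of~\eqref{eq:r}, the numerator grows by at least $g^2\delta$ and the denominator does not grow. Hence, for some $\eta>0$,
\begin{equation}\label{eq:slack}
R+3\eta<B-A,\qquad A=\E\,\frac12\log\frac Qd,\quad B=\E\,\frac12\log\frac{\sigma^2+u^2+v^2}{\sigma^2+v^2}.
\end{equation}
Both means are finite, so we may take $d>0$ everywhere. It suffices to achieve $(R,D+\delta)$ with power $P+2\delta$. Indeed, appending $\lceil2\delta n/P\rceil$ zero inputs, with zero reconstructions, restores the power constraint and moves the pair by $O(\delta)$.

\emph{Reference law.} Let $U_i,T_i$ be independent standard Gaussians, independent of $(\bG,\bZ)$. With all parameters evaluated at $G_i$, put
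\[
\hat S_i=\sqrt{Q-d}\,U_i,\qquad S_i=\hat S_i+\sqrt d\,T_i,\qquad X_i=\sqrt p\,(\rho_1U_i+\rho_2T_i).
\]
Then $(\bG,\bS,\bZ)$ has its true law, $Y_i=uU_i+vT_i+Z_i$, and $X_i$ is a function of $(G_i,S_i,U_i)$. Writing $f$ for the conditional densities of this law, define
\[
L_S=\frac{f(\bS|\bU,\bG)}{f(\bS|\bG)},\qquad L_Y=\frac{f(\bY|\bU,\bG)}{f(\bY|\bG)} .
\]
By the ergodic theorem,
\begin{equation}\label{eq:lln}
\tfrac1n\bigl(\log L_S,\ \log L_Y,\ \|\bX\|^2,\ \|\bS-\bhS\|^2,\ \|\bhS\|^2\bigr)\longrightarrow(A,\ B,\ \E p,\ \E d,\ Q-\E d).
\end{equation}
Say that a word $\bU$ \emph{fits} $(\bY,\bG)$ if $L_Y\ge2^{n(B-\eta)}$ and $\|\bhS\|^2\le2nQ$. The reference probability $\beta_n$ of not fitting tends to zero. Say that $\bU$ is \emph{good} for $(\bS,\bG)$ if
\begin{equation}\label{eq:good}
L_S\le2^{n(A+\eta)},\quad \|\bX\|^2\le n(\E p+\delta),\quad \|\bS-\bhS\|^2\le n(\E d+\delta),\quad
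\Pr(\bU\text{ does not fit}\mid\bU,\bS,\bG)\le\sqrt{\beta_n}.
\end{equation}
Let $\pi$ be the reference probability, given $(\bS,\bG)$, that $\bU$ is good. By~\eqref{eq:lln} and Markov's inequality, $\E\pi\to1$.

\emph{Code.} For each message draw a bin of $\lceil2^{n(A+2\eta)}\rceil$ words, all independent and $\mathcal N(0,I_n)$. The transmitter selects the first good word in bin $M$ and uses the corresponding $\bX$ and $\bhS$. The receiver looks for a unique fitting word in the codebook and outputs its bin and its $\bhS$. A terminal whose search fails uses zero vectors. There are three error events.
\begin{enumerate}
\item \emph{No word in bin $M$ is good.} Given $(\bS,\bG)$, the reference law of $\bU$ has density $L_S$ with respect to $\mathcal N(0,I_n)$. So each word is good with probability at least $\pi2^{-n(A+\eta)}$, and the event has probability at most $\E\exp(-\pi2^{n\eta})\to0$.
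\item \emph{The selected word does not fit.} This has probability at most $\sqrt{\beta_n}$, by~\eqref{eq:good}.
\item \emph{An unselected word fits.} Fix a position in the codebook, and let $\bY'$ be the output that would result if its word were deleted. That word is independent of $(\bY',\bG)$, so its ratio $L_Y$ at $\bY'$ has mean one. It therefore fits $(\bY',\bG)$ with probability at most $2^{-n(B-\eta)}$. Unless the word is selected, $\bY'=\bY$. The union bound gives $O(2^{n(R+A-B+3\eta)})$, which vanishes by~\eqref{eq:slack}.
\end{enumerate}
Fix a codebook for which the total error probability is $o(1)$. The input energy never exceeds $n(P+2\delta)$. Without an error, the message is correct, the reconstructions agree, and their squared error is at most $n(D+\delta)$. The receiver's squared error is always at most $2\|\bS\|^2+4nQ$, so by Cauchy--Schwarz the error events add $o(n)$ to its mean. This proves achievability.

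\begin{proof}[Proof of Proposition~\ref{prop:causal}]
(a) If $d$ is constant, then $L_S$ and $\bhS$ do not involve $\bG$, and $(\bU,\bS)$ is independent of $\bG$ under the reference law. Average the left sides of the second and fourth conditions in~\eqref{eq:good} over $\bG$. The averaged energy is a sum of i.i.d.\ terms of mean $\E p$, so the analysis is unchanged, with the power constraint now met in expectation. The selected word depends only on $(M,\bS)$.

(b) Make the same preliminary change of policy and take $n=k\ell$. In block $b$, with gain $g_b$, use the length-$\ell$ construction above for the constant gain $g_b$. Use a fresh bin for each value of $(M,j_1,\dots,j_{b-1})$, where $j_c$ is the index selected in block $c$. Each bin is an initial segment of an infinite list of Gaussian words, so this tree can be drawn in advance. After a failed search the transmitter stays silent. The receiver chooses any path whose $k$ words all fit.

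Fix the gains and let $\ell\to\infty$. By the first two estimates, the true path exists and fits with probability tending to one. Apply the third estimate with a word and all its descendants deleted. The expected number of fitting paths with the right message that leave the true path in block $b$ is then at most
\[
2^k\,2^{-\ell\sum_{c=b}^k(r(g_c)-3\eta)} .
\]
For wrong messages, take $b=1$ and multiply by $2^{nR}$. By~\eqref{eq:slack} and the ergodic theorem, the wrong-message bound and all bounds with $b\le(1-\delta)k$ vanish as $\ell\to\infty$, outside a set of gains whose probability tends to zero with $k$. Both terminals reconstruct the remaining blocks as zero, at a distortion cost of at most $(\delta+1/k)Q$. Choose $\delta$ small, then $k$ large, then $\ell$ large, and fix the codebook and pad as before.
\end{proof}

\section{Converse Proof of Theorem~\ref{thm:main}}\label{sec:conv}
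A reconstruction made at the transmitter is orthogonal to the channel noise. The next lemma turns this fact into the rate formula.

\begin{lemma}\label{lem:plane}
Let $S,X,\hat S,Z$ be square integrable, with $\|S\|_2^2=Q$, $\|X\|_2^2=p$, $\|Z\|_2^2=\sigma^2$ and $Z$ orthogonal to $S,X,\hat S$. Put $Y=gX+S+Z$, and suppose that the squared distance $\Delta$ from $S$ to $\operatorname{span}(\hat S,Y)$ is positive. Then there are $(\rho_1,\rho_2)$ on the unit circle and $0<d\le\min\{Q,\|S-\hat S\|_2^2\}$ for which
\[
\frac12\log\frac{\Delta\,\|Y\|_2^2}{Q\sigma^2}\le r(g).
\]
\end{lemma}
\begin{proof}
Let $V$ be $S$ minus its projection on $\operatorname{span}(\hat S,Y)$, so that $\ip SV=\|V\|_2^2=\Delta$. The component of $V$ orthogonal to $Z$ also has inner product $\Delta>0$ with $S$. Normalize this component to a unit vector $T$, and define
\[
\sqrt d=\ip ST,\qquad \rho_2\sqrt p=\ip XT,\qquad \rho_1^2=1-\rho_2^2,\quad g\rho_1\ge0,
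\]
with $\rho_2=0$ if $p=0$. As $\hat S$ is orthogonal to $V$ and $Z$, it is orthogonal to $T$. Hence $\sqrt d=\ip ST=\ip{S-\hat S}T$, which gives both upper bounds on $d$.

With $u,v$ as in~\eqref{eq:uv}, the projection of $Y$ on the plane of $T$ and $Z$ is $vT+Z$. The vector $V$ lies in this plane and is orthogonal to $Y$, so it is a multiple of $\sigma^2T-vZ$. Therefore
\[
\Delta=\frac{\ip SV^2}{\|V\|_2^2}=\frac{\sigma^2d}{\sigma^2+v^2}.
\]
The part of $Y$ orthogonal to the plane is $(S-\sqrt d\,T)+g(X-\rho_2\sqrt p\,T)$. By the triangle inequality its norm is at most $\sqrt{Q-d}+g\rho_1\sqrt p=u$. Thus $\|Y\|_2^2\le\sigma^2+v^2+u^2$, and~\eqref{eq:uv} gives the claim.
\end{proof}

Let $(R,D)$ be achievable. We may assume $R>0$, by time sharing with a small fraction of a positive-rate scheme (take $p=P$, $\rho_1=1$, $\rho_2=0$, $d=Q$ in Section~\ref{sec:ach}). Consider an $(n,R,D,\epsilon)$ scheme. Letters without a time index will denote values at an independent time, uniform on $\{1,\dots,n\}$.

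\emph{Rounding.} Fix $\eta>0$ and a positive multiple $K$ of $\eta$ with $\|(|S|-K)^+\|_2\le\eta$. Let $q$ clip to $[-K,K]$ and then round to $\eta\mathbb Z$. Clipping is a contraction, so $|s-q(x)|\le|s-x|+(|s|-K)^++\eta$. Put $\bhS=q(\bhS_{\rm enc})$, coordinatewise. This vector equals $q(\bhS_{\rm dec})$ with probability at least $1-\epsilon$. The triangle inequality and Fano's inequality give
\begin{equation}\label{eq:round}
\|S-\hat S\|_2\le\sqrt{D+\epsilon}+2\eta+2K\sqrt\epsilon,\qquad H(M,\bhS|\bY,\bG)\le n\gamma,
\end{equation}
where $\gamma=1/n+2\epsilon\bigl(R+1+\log(2K/\eta+1)\bigr)$.

\emph{Information bound.} By the independence of $M,\bS,\bG$ and the chain rule,
\begin{equation}\label{eq:chain}
nR+I(\bS;\bhS,\bY|\bG)\le I(M,\bS;M,\bhS,\bY|\bG)\le I(M,\bS;\bY|\bG)+n\gamma .
\end{equation}
Let $p(g)=\E[X^2|G=g]$, so that $\E p(G)\le P$. Let $\Delta(g)$ be the squared distance from $S$ to $\operatorname{span}(\hat S,Y)$ under the conditional law given $G=g$. Conditioning reduces entropy, and Gaussians maximize it for a given second moment. Hence
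\begin{align*}
\tfrac1nI(M,\bS;\bY|\bG)&\le h(Y|G)-h(Z)\le\E\,\frac12\log\frac{\E[Y^2|G]}{\sigma^2}<\infty,\\
\tfrac1nI(\bS;\bhS,\bY|\bG)&\ge h(S)-h(S|\hat S,Y,G)\ge\E\,\frac12\log\frac Q{\Delta(G)}.
\end{align*}
By~\eqref{eq:chain}, $\Delta(G)>0$ almost surely and
\begin{equation}\label{eq:single}
R-\gamma\le\E\,\frac12\log\frac{\Delta(G)\,\E[Y^2|G]}{Q\sigma^2}.
\end{equation}

\emph{The policy.} The vectors $\bS,\bX,\bhS$ are functions of $(M,\bS,\bG)$, so Lemma~\ref{lem:plane} applies conditionally on $G=g$. Its parameters are Borel functions of $g$ and the conditional second moments, and so they form a policy. By the lemma and~\eqref{eq:single}, this policy has $\E r(G)\ge R-\gamma$ and $\E d(G)\le\|S-\hat S\|_2^2$. Let $n\to\infty$, then $\epsilon\to0$, then $\eta\to0$. By~\eqref{eq:round}, $(R,D)$ is a limit of pairs in $\mathbb R_+^2$ that satisfy~\eqref{eq:region}. Theorem~\ref{thm:main} is proved.

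\medskip
\noindent\textbf{Numerical Examples:} These support our comments on~\cite{r26} and are not part of the proof. Take $Q=\sigma^2=1$.

\emph{1) The variance formula.} Let $g=1$ and $\hat S=0$, and let $X\sim\mathcal N(0,1)$ be independent of $S$. The linear estimation error is $2/3$, whereas the formula for $\sigma^2_{S|\hat S,Y}$ in~\cite[(22)]{r26} gives $1/3$. Its numerator omits a term proportional to $1-\rho_1^2-\rho_2^2$.

\emph{2) Constant parameters.} Put $s=g^2p$, $(a,b)=g\sqrt p\,(\rho_1,\rho_2)$ and $(x,y)=(\sqrt{1-d},\sqrt d)$. On the unit circle, expansion gives
\[
(1+s)(1+v^2)-d(1+u^2+v^2)=(1+v^2)(xa+yb)^2+\bigl(x(1+v^2)-yuv\bigr)^2 .
\]
For $s,d>0$, points inside the circle are strictly improved by the first step of Section~\ref{sec:ach} with $\delta=0$. Hence $r(g)\le\frac12\log(1+s)$. The first square vanishes when $(a,b)=t(y,-x)$ with $t^2=s$, and the second then vanishes when $x(1+s)=ty$. So for $s>0$ equality is attainable, and it forces
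\[
g\rho_1>0,\qquad d=\frac{(1+s)^2}{(1+s)^2+s}.
\]

Let $G$ be uniform on $\{-1,1\}$ and $P=1$. Rate $1/2$ requires $p\equiv1$ and equality at both gains, which no constant $\rho_1$ allows. By compactness, the constant-parameter region and its convex hull stay a positive distance below this rate. Yet $d=4/5$ and $(\rho_1,\rho_2)=g(2,-1)/\sqrt5$ attain it, even for the transmitters of Proposition~\ref{prop:causal}(a).

For positive gains, let $G$ be uniform on $\{1,2\}$ and $P=11/8$. The largest rate in $\mathcal C(P)$ requires the water-filling powers $1$ and $7/4$. It therefore requires $d(1)=4/5$ and $d(2)=64/71$, so $d$ must vary too.

\emph{3) Negative rates.} Let $G$ be uniform on $\{0,1\}$. Requiring $r(0)\ge0$ forces $d(0)=1$ and hence $D\ge1/2$. But any constant $d\in(0,1]$, with $p=P$ and $(\rho_1,\rho_2)=(1,0)$, has positive mean rate once $P$ is large.

\section{Conclusion}
With the gain sequence known at both ends and gain-dependent parameters, the CR trade-off follows from one random code, one information inequality and one planar projection. The exact region for a transmitter that sees only the current gain is not determined here. It lies between the constant-$d$ region and that of Theorem~\ref{thm:main}.

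\end{document}
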